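# Low-dimensional adaptation of DDIM with learned scores: Sharp tolerance to Jacobian errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact scores, the denoising diffusion implicit model (DDIM) reaches total variation error $\widetilde O(k/T)$ in $T$ steps on data of intrinsic dimension $k$, whatever the ambient dimension $d$. This paper determines whether its tolerance to an error of spectral norm $\delta$ in the Jacobian of a learned score adapts in the same way. Two lower bounds show that, under the usual conventions, it does not. At $\delta\approx d^{-1/2}$, a uniformly small error destroys convergence in total variation, and an error that is small on average can erase one mode of a two-point distribution. We then show that these are the only obstructions. Suppose the Jacobian error is controlled on a small ball around a typical point, and the output is smoothed at the early-stopping noise level. Then its contribution is $\widetilde O(\sqrt k\,\delta)$, with no dependence on $d$, and a third lower bound shows that $\sqrt k$ is optimal. The guarantee covers arbitrary nonlinear supports and needs no Frobenius, trace, Hessian or invertibility assumption.

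## 1 Introduction

Diffusion samplers are run with learned scores, on data whose intrinsic dimension is often far below the ambient dimension. The number of steps they need is known to depend only on the former. Much less is known about how accurate the learned score has to be, particularly for deterministic samplers.

### 1.1 Deterministic sampling with learned scores

**Forward process.** Let $X_0\sim p_{\mathsf{data}}$ in $\mathbb R^d$, and let $W\sim\mathcal N(0,I_d)$ be independent of it. Given $\alpha_1,\dots,\alpha_T\in(0,1)$, the forward marginals are

$$X_t=\sqrt{\overline\alpha_t}\,X_0+\sigma_tW,\qquad \overline\alpha_t=\prod_{i\le t}\alpha_i,\qquad \sigma_t=\sqrt{1-\overline\alpha_t}.$$

Their scores are $s_t^\star=\nabla\log p_{X_t}$.

**The DDIM sampler.** Given estimates $s_t$ of $s_t^\star$, DDIM (Song et al., 2020) starts from a Gaussian $Y_T$ and iterates

$$Y_{t-1}=\frac{Y_t+\eta_ts_t(Y_t)}{\sqrt{\alpha_t}},\qquad \eta_t=\sigma_t^2-\sqrt{\alpha_t}\,\sigma_t\sigma_{t-1},\qquad t=T,\dots,2. \tag{1}$$

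The goal is for $Y_1$ to be close in law to $X_1$. Since (1) injects no noise, a small score error does not suffice in total variation (TV). The Jacobian $\nabla s_t$ has to be controlled as well (Li et al., 2024a).

### 1.2 Does error tolerance adapt to low dimension?

Write $\varepsilon$ for the score error and $\delta$ for the Jacobian error in spectral norm. Here we ignore logarithms and the time weights used by different authors. Li et al. (2024a) bounded the TV error by

$$d/T+\sqrt d\,\varepsilon+d\,\delta. \tag{2}$$

Liang, Huang and Chen (2025) replaced $d/T$ by $k/T$. They also removed the explicit powers of $d$ from the other two terms. To do so, they assumed that the Frobenius norm of the Jacobian error, its trace, and the gradient of its trace are all small. Tang and Yan (2025) proved a related bound, also in terms of the Frobenius norm and the trace.

These metrics still sum over all $d$ directions. A matrix of spectral norm $\delta$ can have Frobenius norm $\sqrt d\,\delta$ and trace $d\delta$. This raises the question of whether $d$ can be replaced by $k$ in *every* term of (2), and if so, how large $\delta$ may be.

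### 1.3 This paper

**An overview of our contributions.** The answer depends on two choices that may appear harmless. One is whether the Jacobian error is measured at a forward sample or on a small ball around it. The other is whether the output is compared with $X_1$ directly or after smoothing both at the early-stopping level $\sigma_1$. Table 1 gives the sharp tolerance in all four cases.

| Jacobian error measured | TV | smoothed TV |
|---|---|---|
| at a forward sample | $d^{-1/2}$ (Thm 1, Prop. 1) | $d^{-1/2}$ (Thm 2, Prop. 1) |
| on a small ball, or uniformly | $d^{-1/2}$ (Thm 1, Prop. 1) | $k^{-1/2}$ (Thms 3, 4) |

*Table 1. The largest spectral-norm Jacobian error that DDIM tolerates in the worst case, up to logarithms, when $T\gg k$ and $\varepsilon=\widetilde O(1/T)$.*

In the bottom right case we prove the bound

$$k/T+\min\big\{\sqrt k\,\varepsilon+k\,\delta,\ \ k\,\varepsilon+\sqrt k\,\delta\big\}.$$

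The first branch is (2) with $k$ in place of $d$. The second has the optimal dependence on $\delta$. Both can be small while the iterates of DDIM are nearly singular with respect to the forward marginals. The proof therefore cannot track the density ratio of the iterates, as the earlier analyses do. It tracks that of a nearby process instead.

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The closed ball is $\mathcal B(x,r)$, and $\varphi$ is the standard Gaussian density. The constants $C,c$, and those hidden in $\lesssim$, depend only on $c_0,c_1,c_R$ below. The notation $\widetilde O$ also hides powers of $\log T$. Throughout, $T$ exceeds a large constant.

## 2 Preliminaries

**Noise schedule.** We use the schedule of Liang et al. (2025), in which $\alpha_t=1-\beta_t$ and

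$$\beta_1=T^{-c_0},\qquad \beta_{t+1}=\frac{c_1\log T}{T}\min\Big\{\beta_1\Big(1+\frac{c_1\log T}{T}\Big)^t,1\Big\}.$$

Fix $c_0\ge12$ and $c_R\ge1$, and take $c_1$ sufficiently large in terms of both. Put $\gamma_t=\sqrt{\overline\alpha_t}/\sigma_t$ and $h_t=\gamma_{t-1}/\gamma_t-1$. We need only the standard properties (see Li et al., 2024a, Section 5.1)

$$\sigma_1^2=T^{-c_0},\qquad 0<h_t\le\bar h:=\frac{4c_1\log T}{T},\qquad \gamma_T\le T^{-c_R-1}. \tag{3}$$

We initialize with $Y_T\sim\mathcal N(0,\sigma_T^2I_d)$. Using $\mathcal N(0,I_d)$ instead changes every probability below by $O(\overline\alpha_T\sqrt d)$.

**Rescaled dynamics.** Let $Z_t=X_t/\sigma_t=\gamma_tX_0+W$. Define the denoiser and the score error by

$$M_t(z)=\mathbb E[\gamma_tX_0\mid Z_t=z],\qquad e_t(z)=\sigma_t\,(s_t-s_t^\star)(\sigma_tz).$$

Tweedie's formula reads $M_t(z)=z+\sigma_ts_t^\star(\sigma_tz)$. In the variable $z_t=Y_t/\sigma_t$, the update (1) therefore becomes

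$$z_{t-1}=z_t+h_t\big(M_t(z_t)+e_t(z_t)\big),\qquad z_T\sim\mathcal N(0,I_d). \tag{4}$$

## 3 Main results

### 3.1 Assumptions and error metrics

**Assumption 1 (Intrinsic dimension).** The support of $p_{\mathsf{data}}$ lies in $\mathcal B(0,T^{c_R})$ and can be covered by at most $T^k$ balls of radius $\sigma_1$, where $k\ge1$.

The distributional assumptions of Liang et al. (2025) imply Assumption 1, with $k$ changed by a constant factor.

All score estimates are continuously differentiable. For $\rho\ge0$, define

$$\varepsilon_{\mathsf{sc}}^2=\frac1T\sum_{t=2}^T\mathbb E|e_t(Z_t)|^2,\qquad 
\delta_{\mathrm F}^2=\frac1T\sum_{t=2}^T\mathbb E\|\nabla e_t(Z_t)\|_{\mathrm F}^2,$$

$$\delta_\rho^2=\frac1T\sum_{t=2}^T\mathbb E\sup_{|v|\le\rho}\|\nabla e_t(Z_t+v)\|^2 .$$

Thus $\varepsilon_{\mathsf{sc}}$ is the usual score error with weight $1-\overline\alpha_t$, and $\delta_0$ is the averaged spectral-norm Jacobian error. Besides the TV distance, we use

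$$\mathsf{TV}_{\mathsf{sm}}(X_1,Y_1)=\mathsf{TV}(X_1+\sigma_1W',\,Y_1+\sigma_1W'),$$

where $W'$ is an independent standard Gaussian. This smoothing only doubles the noise variance $T^{-c_0}$ that early stopping already leaves in $X_1$.

Some statements refer to the invertibility condition of Liang et al. (2025):

$$\eta_t\,v^\top\nabla s_t(x)\,v\ge-|v|^2/4\qquad\text{for all }t,x,v. \tag{5}$$

### 3.2 Lower bounds governed by the ambient dimension

Our first lower bound concerns the simplest possible target.

**Theorem 1.** Let $p_{\mathsf{data}}$ be the point mass at the origin. For every $1\le r\le d$, $\delta\in(0,1]$ and $\varepsilon>0$, there are smooth score estimates obeying (5) such that

$$|e_t(z)|\le\varepsilon,\qquad\|\nabla e_t(z)\|\le\delta,\qquad \operatorname{rank}\nabla e_t(z)\le r\qquad\text{for all }t,z,$$

and $\mathsf{TV}(X_1,Y_1)\gtrsim\min\{1,\sqrt r\,\delta\}$.

In particular, no Schatten $p$-norm with $p>2$ can replace the Frobenius norm in a dimension-free TV bound. The discrepancy in Theorem 1 consists of fine ripples in the density, which smoothing removes. If the Jacobian error is controlled only on average, however, those ripples can cause a macroscopic failure.

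**Theorem 2.** Let $p_{\mathsf{data}}$ be uniform on $\{\pm v_\star\}$, where $v_\star=(1,0,\dots,0)$. Suppose that

$$\frac{\log^3T}{T}\le\varepsilon\le1,\qquad C\sqrt{\frac{\log(Td)}{d}}\le\delta\le1$$

for a large enough constant $C$. There are smooth score estimates obeying (5), with $\varepsilon_{\mathsf{sc}}\le\varepsilon$ and $\delta_\rho\le\delta$ for every $0\le\rho\le\varepsilon/400$, such that

$$\mathbb P(\langle Y_1,v_\star\rangle>0)\ge1-1/T,\qquad \mathsf{TV}_{\mathsf{sm}}(X_1,Y_1)\ge1/2-1/T.$$

Since $\delta_{\mathrm F}\le\sqrt d\,\delta_0$, the next result shows that the threshold $d^{-1/2}$ in both theorems is sharp up to logarithms. It follows by inserting a classical Gaussian identity into the one-step argument of Liang et al. (2025), and it shows that their trace and Hessian conditions can be dropped.

**Proposition 1.** Under Assumption 1 and (5),

$$\mathsf{TV}(X_1,Y_1)\lesssim\frac{k\log^3T}{T}+(\varepsilon_{\mathsf{sc}}+\delta_{\mathrm F})\log T.$$

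### 3.3 Guarantees governed by the intrinsic dimension

Once the two mechanisms above are excluded, the ambient dimension disappears.

**Theorem 3.** Suppose Assumption 1 holds, and let $0<\rho\le(k\log T)^{-1/2}$. Set

$$\mathcal E=\Big(\frac kT+\min\Big\{k\,\delta_\rho+\frac{\varepsilon_{\mathsf{sc}}}{\rho},\ \ \sqrt k\Big(\delta_\rho+\frac{\varepsilon_{\mathsf{sc}}}{\rho}\Big)\Big\}\Big)\log^3T .$$

Then $\mathsf{TV}_{\mathsf{sm}}(X_1,Y_1)\lesssim\mathcal E$. Moreover, $X_1$ and $Y_1$ can be coupled so that $\mathbb P(|X_1-Y_1|>\rho\sigma_1)\lesssim\mathcal E$.

The proof is in Appendix B. We highlight three features.

- *Adaptation.* The choice $\rho=(k\log T)^{-1/2}$ gives the bound announced in Section 1.3. The sampler is unmodified and does not know $k$.
- *A small radius suffices.* The Jacobian is controlled within distance $\sigma_t/\sqrt{k\log T}$ of $X_t$. By comparison, the noise in $X_t$ has norm about $\sigma_t\sqrt d$.
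- *The term $\varepsilon_{\mathsf{sc}}/\rho$ is needed.* Theorem 2 gives failure at $\varepsilon_{\mathsf{sc}}\le400\rho$, with $\delta_\rho\to0$ as $d\to\infty$. The first branch of $\mathcal E$ thus has the right threshold for the score error, up to logarithms.

For a smooth estimator, the ordinary averaged errors are enough. Its second derivatives need only be bounded in operator norm; they need not be accurate.

**Corollary 1.** Suppose Assumption 1 holds and, for some $B\ge k^{3/2}$,

$$\sigma_t^3\|\nabla s_t(x)-\nabla s_t(x')\|\le B|x-x'|\qquad\text{for all }t,x,x'.$$

Then $\mathsf{TV}_{\mathsf{sm}}(X_1,Y_1)=\widetilde O\big(k/T+\sqrt k\,\delta_0+\sqrt{kB\varepsilon_{\mathsf{sc}}}\big)$.

**Idea of the proof.** Comparing (4) with the exact-score trajectory from the same seed would incur a Grönwall factor. Instead, we subtract the accumulated error $w=\sum he$ from the iterate $z$. The resulting *shadow* $u=z-w$ moves by $hM(u+w)$.

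Because $M$ is monotone, the exact dynamics do not expand distances when run backwards. This makes $w$ a function of the *current* shadow, with a small Lipschitz constant. Its derivative enters the volume change of the shadow only through $\operatorname{tr}(A\nabla w)$. Here $A=\nabla M$ is the posterior covariance, whose trace is $\widetilde O(k)$. This gives $k\delta$, and integration by parts improves it to $\sqrt k\,\delta$.

### 3.4 Can the tolerance be raised further?

It cannot, even if the Jacobian error is uniformly bounded and the score error is negligible.

**Theorem 4.** Let $1\le k\le\min\{d,T\}$ be an integer, and let $p_{\mathsf{data}}$ be uniform on $[-1,1]^k\times\{0\}^{d-k}$. For every $\delta\in[\log^4T/T,\,1]$, there are smooth score estimates obeying (5) such that

$$|e_t(z)|\le T^{-2},\qquad\|\nabla e_t(z)\|\le\delta\qquad\text{for all }t,z,$$

and $\mathsf{TV}_{\mathsf{sm}}(X_1,Y_1)\gtrsim\min\{1,\sqrt k\,\delta\}$.

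This target satisfies Assumption 1 with dimension $O(k)$. Theorem 3 therefore bounds the same quantity by $\widetilde O(k/T+\sqrt k\,\delta)$. Theorems 1, 2 and 4 are proved in Appendix D.

## 4 Related work

**Low-dimensional adaptation.** Li and Yan (2024) introduced the covering-number framework for stochastic samplers. Liang et al. (2025) and Tang and Yan (2025) treated DDIM, and are the closest works to ours. Later papers allow flexible coefficients (Cai et al., 2026) and information-theoretic notions of dimension (Aghapour and Bayraktar, 2026).

We borrow several tools. The one-step inequality in Lemma 4 repackages the argument of Liang et al. (2025). The stopping argument along trajectories follows Li et al. (2024a) and Tang and Yan (2025). Lemmas 1 and 3 are variants of posterior estimates in these papers and in Benton et al. (2024).

**Stability of deterministic samplers.** TV bounds for smooth estimators (Huang et al., 2024; Li et al., 2024b) carry powers of $d$. Guarantees based on comparing trajectories depend on Lipschitz constants or on a uniform bound for the posterior covariance (Cont, 2026; Vardanyan and Dalalyan, 2026). To our knowledge, Theorem 3 is the first bound under spectral-norm Jacobian error that is free of $d$ for general low-dimensional targets. Splitting a perturbation into a displacement and a change of density is an idea familiar from linear response theory (Ruelle, 1997). Our argument needs no hyperbolic structure.

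**Counterexamples.** Li et al. (2024a) and Li et al. (2024b) used rounding and rapid oscillation, respectively, to show that score accuracy alone does not control TV. Our lower bounds build on such oscillations. Hiding a large error on a set of small forward probability appears in Cao et al. (2026) and Zhou (2026). The point of Theorem 2 is that a Jacobian error of order about $d^{-1/2}$ already steers DDIM into such a set.

## 5 Discussion

The Frobenius condition in the existing low-dimensional theory of DDIM cannot be relaxed to a spectral one within that theory's conventions. With local control of the error and slight smoothing of the output, the tolerance is $k^{-1/2}$ up to logarithms.

Two questions remain. First, each branch of Theorem 3 has the optimal threshold for one of the two errors, but we have not shown that both can be attained at once. In particular, we do not know whether $\widetilde O(k/T+\sqrt k(\varepsilon_{\mathsf{sc}}+\delta_\rho))$ holds at $\rho=(k\log T)^{-1/2}$. Second, we have treated the estimator as given. It would be useful to know which training procedures control $\delta_\rho$.

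## Appendix A. Technical lemmas

From now on we index steps by $j=T-t\in\{0,\dots,J\}$, where $J=T-1$. Thus $\gamma_{j+1}=(1+h_j)\gamma_j$ and

$$z_{j+1}=z_j+h_j\big(M_j(z_j)+e_j(z_j)\big).$$

Set $L=T\bar h\asymp\log T$ and $H=(k+10)\log T$. The upper bounds are trivial unless $k\log^3T/T$ is below a small constant. We assume this in Appendices A–C and E, so that $\bar hH$ is small and $H\le T$.

At level $j$, write $y=\gamma_jX_0$, and let $p_j$ be the density of $Z_j=y+W$. By (3), $\mathsf{TV}(p_0,\mathcal N(0,I_d))\le1/T$. Let $x_1,\dots,x_N$, with $N\le T^k$, be the centers in Assumption 1. Define

$$\xi=y-M_j(Z_j),\qquad g_j(z)=z-M_j(z),\qquad \ell_j^a(z)=\log\frac{\varphi(z-\gamma_jx_a)}{p_j(z)},$$

$$A_j(z)=\operatorname{Cov}(y\mid Z_j=z)=\nabla M_j(z)\succeq0.$$

The *typical set* $\mathcal T_j$ consists of the points $u$ such that:

- (T1) $\mathbb E[\exp(|\xi|^2/16)\mid Z_j=u]\le\exp(H)$;
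- (T2) $\ell_j^a(u)\le H$ for every $a$;
- (T3) some $a$ satisfies both $\ell_j^a(u)\ge-2H$ and $|M_j(u)-\gamma_jx_a|\le5\sqrt H$.

The following lemmas are proved in Appendix E.

**Lemma 1.** We have $\mathbb E\exp(|\xi|^2/16)\le8T^k$ and $\mathbb P(Z_j\notin\mathcal T_j)\lesssim T^{-10}$.

**Lemma 2.** Let $\rho\le(k\log T)^{-1/2}$, $u\in\mathcal T_j$ and $|z-u|\le\rho$. Then

$$\operatorname{tr}A_j(z)\lesssim H,\qquad |M_j(z)-M_j(u)|\lesssim\sqrt H,\qquad \|A_j(z)\|_{\mathrm F}\lesssim\|A_j(u)\|_{\mathrm F}+1,$$

$$\|A_j(z)-A_j(u)\|_*\lesssim H^{3/2}|z-u|,\qquad |\ell_j^a(z)-\ell_j^a(u)|\le|M_j(z)-\gamma_jx_a|+C.$$

In addition, $\mathbb E\sup_{|v|\le\rho}\|A_j(Z_j+v)-A_j(Z_j)\|^2\lesssim\rho^2H^3$.

**Lemma 3.** Let $F_j^2=1+\mathbb E\|A_j(Z_j)\|_{\mathrm F}^2$. Then

$$\sum_{j<J}h_jF_j^2\lesssim H,\qquad \mathbb E\|\nabla A_j(Z_j)\|_{\mathrm F}^2\lesssim HF_j^2.$$

**Lemma 4.** For all $z,v\in\mathbb R^d$, we have $p_j(z)\le\varphi(g_j(z))$ and

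$$\log\frac{p_{j+1}(z+h_jM_j(z)+v)}{p_j(z)}\ge-\Big(h_j+\frac{h_j^2}2\Big)\operatorname{tr}A_j(z)-\langle g_j(z),v\rangle-\frac{|v|^2}2 .$$

**Lemma 5.** Let $V:\mathbb R^d\to\mathbb R^d$ be locally Lipschitz, and evaluate all functions at $Z_j$.

(a) $\mathbb E(\langle g_j,V\rangle-\operatorname{tr}\nabla V)^2\le\mathbb E|V|^2+\mathbb E\|\nabla V\|_{\mathrm F}^2$.

(b) If $V$ is $\Lambda$-Lipschitz and $|V|\le R$, then $\mathbb E[\operatorname{tr}(A_j\nabla V)]^2\lesssim(\Lambda^2+HR^2)F_j^2$, where the square is inside the expectation.

We also use two elementary facts. First, the power series of the logarithm gives

$$\log\det(I+X)\ge\operatorname{tr}X-\|X\|_{\mathrm F}^2\qquad\text{whenever }\|X\|\le1/2. \tag{6}$$

Second, let $p,q$ be positive densities and let $Z\sim p$. Suppose a $C^1$ map $\Psi$ is injective on a Borel set $\mathcal G$, and that $q(\Psi)|\det\nabla\Psi|\ge p\exp(-K)$ on $\mathcal G$ for a finite function $K\ge0$. The area formula gives, for every $f\ge0$,

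$$\mathbb E\big[\mathbf 1_{\mathcal G}\exp(-K)\,f(\Psi(Z))\big]\le\int fq. \tag{7}$$

Taking $f$ to be an indicator yields

$$\mathsf{TV}(\Psi(Z),q)\le\mathbb P(\mathcal G^c)+\mathbb E\big[\mathbf 1_{\mathcal G}\min\{1,K\}\big]. \tag{8}$$

## Appendix B. Analysis of the shadow process (proof of Theorem 3)

**Preparation.** At a cost of $1/T$, we may take $z_0\sim p_0$. All of the following are functions of $z_0$:

$$w_n=\sum_{j<n}h_je_j(z_j),\qquad u_n=z_n-w_n,$$

$$\lambda_j=\sup_{|v|\le\rho}\|\nabla e_j(u_j+v)\|,\qquad\theta_j=\lambda_j+\frac{|e_j(u_j)|}{\rho},$$

$$D_n=\sum_{j<n}h_j\lambda_j,\qquad Q_n=\Big(L\sum_{j<n}h_j\theta_j^2\Big)^{1/2}.$$

Note that $u_0=z_0$ and $u_{j+1}=u_j+h_jM_j(z_j)$. By Cauchy–Schwarz, $D_n\le\sum_{j<n}h_j\theta_j\le Q_n$.

**Step 1: the accumulated error is a Lipschitz function of the shadow.** Suppose $Q_n\le1/10$. If $|w_j|\le\rho$, then $|e_j(z_j)|\le|e_j(u_j)|+\rho\lambda_j=\rho\theta_j$. Induction therefore gives

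$$|e_j(z_j)|\le\rho\theta_j\quad(j<n),\qquad |w_j|\le\rho Q_j\quad(j\le n). \tag{9}$$

Consider a second seed $z_0'$, whose quantities are marked with primes. Set

$$\Xi=\sum_{j<n}h_j|e_j(z_j)-e_j(z_j')|.$$

Since $M_j$ is monotone, the map $z\mapsto z+h_jM_j(z)$ does not decrease distances. Hence

$$|z_j-z_j'|\le|z_{j+1}-z_{j+1}'|+h_j|e_j(z_j)-e_j(z_j')|.$$

Together with $|w_n-w_n'|\le\Xi$, this gives

$$\max_{j\le n}|z_j-z_j'|\le|u_n-u_n'|+2\Xi. \tag{10}$$

If $z_j'\in\mathcal B(u_j,\rho)$ for all $j<n$, then $\Xi\le D_n\max_j|z_j-z_j'|$. In that case (10) implies

$$|z_0-z_0'|\le2|u_n-u_n'|,\qquad|w_n-w_n'|\le2D_n|u_n-u_n'|. \tag{11}$$

We use (11) in two ways.

*Locally.* By continuity, (11) holds for all $z_0'$ near $z_0$. So $\nabla u_n$ is invertible, and $G_n:=\nabla w_n(\nabla u_n)^{-1}$ satisfies $\|G_n\|\le2D_n$. Since $\nabla z_n=(I+G_n)\nabla u_n$, we obtain

$$\nabla u_{n+1}=\big(I+h_nA_n(z_n)(I+G_n)\big)\nabla u_n. \tag{12}$$

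*Globally.* Suppose both seeds have $Q_n\le q\le1/10$. Then $\Xi\le2\rho q$ by (9). If $|u_n-u_n'|\le\rho/2$, then (9) and (10) give $|z_j'-u_j|\le\rho/2+5\rho q\le\rho$, so (11) applies. Otherwise, $|w_n-w_n'|\le2\rho q\le4q|u_n-u_n'|$. We conclude:

> $(\ast)$ On $\{Q_n\le q\}$, the map $u_n$ is injective, and $w_n$ is a $4q$-Lipschitz function of $u_n$ with norm at most $\rho q$.

**Step 2: the residual $g_j$ drifts little.** Assume now that $n\ge1$, $Q_n\le1/10$, and $u_j\in\mathcal T_j$ for all $j\le m:=n-1$. In this step and the next, $M_j,A_j,g_j,e_j$ without an argument are evaluated at $z_j$.

Choose $a$ by applying (T3) to $u_m$. Put $\Delta_j=M_j-\gamma_jx_a$ and $\ell_j=\ell_j^a(z_j)$. Lemma 2 and (T2) give

$$|\Delta_m|\lesssim\sqrt H,\qquad\ell_m\ge-CH,\qquad\ell_0\le H,\qquad\ell_j\le CH+|\Delta_j|^2/8.$$

Since $z_j-\gamma_jx_a=g_j+\Delta_j$ and $p_j(z_j)\le\varphi(g_j)$, we also have $\ell_j\ge-\langle g_j,\Delta_j\rangle-|\Delta_j|^2/2$. Therefore

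$$-\langle g_j,\Delta_j\rangle\le CH+\tfrac58|\Delta_j|^2. \tag{13}$$

The update rule can be written as

$$g_{j+1}+\Delta_{j+1}=g_j+\Delta_j+h_j(\Delta_j+e_j). \tag{14}$$

Combine (14) with Lemma 4 for $v=h_je_j$. The terms $\langle g_j,e_j\rangle$ cancel, and for $j<m$ we get

$$\begin{aligned}
\ell_{j+1}-\ell_j&\le h_j\big(-|\Delta_j|^2-\langle g_j,\Delta_j\rangle-\langle\Delta_j,e_j\rangle+2\operatorname{tr}A_j+|e_j|^2\big)\\
&\le h_j\big(-\tfrac14|\Delta_j|^2+3|e_j|^2+CH\big).
\end{aligned}$$

The second line uses (13) and $|\langle\Delta_j,e_j\rangle|\le|\Delta_j|^2/8+2|e_j|^2$. By (9), $\sum_{j<n}h_j|e_j|^2\le\rho^2Q_n^2/L\le1$. Summing over $j<m$ thus yields

$$\sum_{j<m}h_j|\Delta_j|^2\lesssim LH.$$

Summing (14) now shows that $|g_m-g_j|\lesssim L\sqrt H+|\Delta_j|$. By Cauchy–Schwarz and $\rho\sqrt H\le4$,

$$\sum_{j<m}h_j|g_m-g_j|\,|e_j|\lesssim L\sqrt H\,\rho Q_n\lesssim LQ_n. \tag{15}$$

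**Step 3: the density ratio of the shadow.** Keep the assumptions of Step 2. Apply Lemma 4 with $v=h_je_j$ for $j<m$. For $j=m$, apply it with $v=-w_m$, noting that $u_n=z_m+h_mM_m-w_m$. Adding these inequalities gives

$$\begin{aligned}
\log\frac{p_n(u_n)}{p_0(z_0)}\ge{}&-\sum_{j<n}\Big(h_j+\frac{h_j^2}2\Big)\operatorname{tr}A_j+\sum_{j<m}h_j\langle g_m-g_j,e_j\rangle\\
&-\frac12\sum_{j<m}h_j^2|e_j|^2-\frac{|w_m|^2}2\\
\ge{}&-\sum_{j<n}h_j\operatorname{tr}A_j-C(\bar hLH+LQ_n),
\end{aligned}$$

where we used (9), (15) and Lemma 2. Since $\bar hH$ is small, (6) applies to each factor in (12), and

$$\log\det\nabla u_n\ge\sum_{j<n}\big(h_j\operatorname{tr}A_j+h_j\operatorname{tr}(A_jG_j)-4h_j^2\|A_j\|_{\mathrm F}^2\big).$$

The terms $h_j\operatorname{tr}A_j$ cancel between the two bounds. Using Lemma 2 once more, we arrive at

$$p_n(u_n)\det\nabla u_n\ge p_0(z_0)\exp(-K_n), \tag{16}$$

where, for a large constant $C_0\ge10$,

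$$K_n=C_0\Big(\bar hLH+LQ_n+\bar h\sum_{j<n}h_j\|A_j(u_j)\|_{\mathrm F}^2\Big)+S_n,\qquad 
S_n=\sum_{j<n}h_j\big|\operatorname{tr}(A_j(z_j)G_j)\big|.$$

**Step 4: stopping.** Let $\mathcal G_0=\mathbb R^d$, and define recursively

$$\mathcal G_n=\{z_0\in\mathcal G_{n-1}:\ u_{n-1}\in\mathcal T_{n-1},\ K_n\le1\}.$$

On $\mathcal G_n$ we have $Q_n\le1/10$, so $G_n$ and $K_{n+1}$ are well defined there. By $(\ast)$, (16) and (7),

$$\mathbb E[\mathbf 1_{\mathcal G_n}f(u_n)]\le3\,\mathbb Ef(Z_n)\qquad\text{for every }f\ge0. \tag{17}$$

Let $\tau$ be the first $n\le J$ with $z_0\notin\mathcal G_n$, and let $\tau=J$ if there is none. Then $\{j<\tau\}=\mathcal G_j$ for $j<J$. Write $\bar\theta=\delta_\rho+\varepsilon_{\mathsf{sc}}/\rho$. From (17) and Lemma 3,

$$\mathbb EQ_\tau^2\lesssim L^2\bar\theta^2,\qquad\mathbb ED_\tau\lesssim L\delta_\rho,\qquad\mathbb E\sum_{j<\tau}h_j\|A_j(u_j)\|_{\mathrm F}^2\lesssim H. \tag{18}$$

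Let $\mathcal U$ be the event that $u_j\in\mathcal T_j$ for all $j<\tau$. By (17) and Lemma 1, $\mathbb P(\mathcal U^c)\lesssim T^{-9}$. On $\mathcal U\setminus\mathcal G_J$ we have $K_\tau>1$. Hence (8) and (18) give

$$\mathbb P(\mathcal G_J^c)+\mathsf{TV}(u_J,p_J)\lesssim\bar hLH+L^2\bar\theta+\mathbb E[\mathbf 1_{\mathcal U}\min\{1,S_\tau\}]. \tag{19}$$

**Step 5: two bounds on the trace term.** On $\mathcal U$, every $j<\tau$ satisfies $\operatorname{tr}A_j(z_j)\lesssim H$ and $\|G_j\|\le2D_\tau$. Consequently,

$$\mathbb E[\mathbf 1_{\mathcal U}S_\tau]\lesssim L^2H\delta_\rho. \tag{20}$$

For the second bound, Lemma 2 and (9) show that on $\mathcal U$,

$$\|A_j(z_j)-A_j(u_j)\|_*\,\|G_j\|\lesssim H^{3/2}\rho\,Q_\tau^2\lesssim HQ_\tau^2.$$

Writing $U_j=|\operatorname{tr}(A_j(u_j)G_j)|$, we deduce that on $\mathcal U$,

$$S_\tau\le\sum_{j<\tau}h_jU_j+CLHQ_\tau^2. \tag{21}$$

Fix $j<J$ and $q\le1/10$. Extend the function in $(\ast)$ to $\mathbb R^d$ by Kirszbraun's theorem, and project its values onto $\mathcal B(0,\rho q)$. This produces a $4q$-Lipschitz map $V$ with $|V|\le\rho q$ and $w_j=V(u_j)$ on $\{Q_j\le q\}$.

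The map $u_j$ is a local diffeomorphism at each point of that set. Two locally Lipschitz maps that agree on a set have the same derivative almost everywhere on it. Hence $G_j=\nabla V(u_j)$ almost everywhere on $\{Q_j\le q\}$. Now (17) and Lemma 5(b) yield

$$\mathbb E\big[\mathbf 1_{\mathcal G_j}\mathbf 1\{Q_j\le q\}\,U_j^2\big]\lesssim q^2F_j^2. \tag{22}$$

Let $q_i=2^{-i}/10$ for $0\le i\le i_\star:=\lceil\log_2T\rceil$, and let $P_i=\mathbb P(\mathcal G_j,\ q_{i+1}<Q_j\le q_i)$. Since $Q_j\le Q_\tau$ on $\mathcal G_j$, we have $\sum_iq_i^2P_i\le4\,\mathbb EQ_\tau^2$. Apply Cauchy–Schwarz and (22) on each of these events, and on $\{Q_j\le q_{i_\star}\}$, to get

$$\mathbb E[\mathbf 1_{\mathcal G_j}U_j]\lesssim F_j\Big(\sum_{i<i_\star}q_i\sqrt{P_i}+\frac1T\Big)\lesssim F_j\Big(L^{3/2}\bar\theta+\frac1T\Big).$$

Lemma 3 gives $\sum_jh_jF_j\lesssim\sqrt{LH}$. Substituting into (21), and using $\min\{1,x^2\}\le x$ on its last term, we obtain

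$$\mathbb E[\mathbf 1_{\mathcal U}\min\{1,S_\tau\}]\lesssim L^2\sqrt H\,\bar\theta+\sqrt{LH}/T. \tag{23}$$

**Step 6: putting the pieces together.** Equations (19), (20) and (23) show that

$$\mathbb P(\mathcal G_J^c)+\mathsf{TV}(u_J,p_J)\lesssim\mathcal E.$$

On $\mathcal G_J$ we have $|z_J-u_J|\le\rho Q_J\le\rho$. A maximal coupling of $u_J$ with $Z_J$ therefore proves the coupling claim. Finally,

$$\mathsf{TV}(z_J+W',u_J+W')\le\mathbb E\min\{1,|w_J|\}\le\mathbb P(\mathcal G_J^c)+\mathbb EQ_\tau\lesssim\mathcal E.$$

The triangle inequality and rescaling by $\sigma_1$ complete the proof. $\square$

## Appendix C. Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** By (5), the step map $\Phi_j(z)=z+h_j(M_j(z)+e_j(z))$ is strongly monotone, hence injective. Let

$$\mathcal G=\{z\in\mathcal T_j:\ h_j\|\nabla e_j(z)\|_{\mathrm F}\le1/4\}.$$

On $\mathcal G$, Lemma 4 and (6) give $p_{j+1}(\Phi_j)\det\nabla\Phi_j\ge p_j\exp(-K)$, where

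$$K=h_j\big|\langle g_j,e_j\rangle-\operatorname{tr}\nabla e_j\big|+2h_j^2\big(\operatorname{tr}A_j+|e_j|^2+\|A_j\|_{\mathrm F}^2+\|\nabla e_j\|_{\mathrm F}^2\big).$$

Apply (8), together with Lemmas 1 and 5(a), Markov's inequality, and $\min\{1,x^2\}\le x$. This gives

$$\mathsf{TV}(\Phi_j(Z_j),Z_{j+1})\lesssim T^{-10}+h_j^2(H+F_j^2)+h_j\big(\mathbb E|e_j(Z_j)|^2+\mathbb E\|\nabla e_j(Z_j)\|_{\mathrm F}^2\big)^{1/2}.$$

By data processing and the triangle inequality, every $n\le J$ satisfies

$$\mathsf{TV}(z_n,Z_n)\le\frac1T+\sum_{j<n}\mathsf{TV}(\Phi_j(Z_j),Z_{j+1}). \tag{24}$$

Lemma 3 and Cauchy–Schwarz finish the proof. $\square$

**Proof of Corollary 1.** We have $\nabla e_t(z)=\sigma_t^2\nabla s_t(\sigma_tz)+I-A_t(z)$. The last claim of Lemma 2 therefore gives

$$\delta_\rho\le\delta_0+\rho B+C\rho H^{3/2}=\delta_0+\widetilde O(\rho B).$$

We may assume $0<\varepsilon_{\mathsf{sc}}\le1$. Apply the second branch of Theorem 3 with $\rho=\min\{\sqrt{\varepsilon_{\mathsf{sc}}/B},(k\log T)^{-1/2}\}$, and use $k\varepsilon_{\mathsf{sc}}\le\sqrt{kB\varepsilon_{\mathsf{sc}}}$. $\square$

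## Appendix D. Proofs of the lower bounds

### D.1 Common tools

**A phase recursion.** Let $\psi_i=\psi_{i-1}+b_i\sin\psi_{i-1}+\zeta_i$ for $1\le i\le n$. Assume $b_i\ge0$, $b=\sum b_i\le1/10$ and $\zeta=\sum|\zeta_i|\le1$. Then $|\psi_i-\psi_0|\le b+\zeta$, so

$$|\psi_n-\psi_0-b\sin\psi_0|\le b(b+\zeta)+\zeta.$$

Taylor's theorem now gives

$$\cos\psi_n\le\cos\psi_0-b\sin^2\psi_0+\tfrac32b^2+2\zeta. \tag{25}$$

**Tensorization.** Let $P,Q$ be laws on $\mathbb R$. Suppose $f:\mathbb R\to[-1,1]$ satisfies $0\le\mathbb E_Pf\le1/5$ and $\mathbb E_Qf\le-\mu<0$. Then

$$\mathsf{TV}(P^{\otimes r},Q^{\otimes r})\gtrsim\min\{1,\sqrt r\,\mu\}. \tag{26}$$

To see this, replace each coordinate $x$ by a coin with success probability $(1+f(x))/2$. The number of successes is $\mathrm{Bin}(r,p)$ under $P^{\otimes r}$ and $\mathrm{Bin}(r,q)$ under $Q^{\otimes r}$, where $p\in[1/2,3/5]$ and $q\le p-\mu/2$.

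With $m=\lceil rp\rceil$, the function $x\mapsto\mathbb P(\mathrm{Bin}(r,x)\ge m)$ has derivative $r\,\mathbb P(\mathrm{Bin}(r-1,x)=m-1)\ge0$. By Stirling's formula, this is $\gtrsim\sqrt r$ on $[p-0.1/\sqrt r,\,p]$. Integrating from $q$ to $p$ proves (26).

**Checking (5).** We have

$$\eta_t\nabla s_t=\frac{h_t}{1+h_t}(A_t-I+\nabla e_t),\qquad A_t\succeq0.$$

So (5) holds whenever $\bar h(1+\sup\|\nabla e_t\|)\le1/4$. All three constructions satisfy this for large $T$.

### D.2 Proof of Theorem 1

Here $M_j=0$ and $Z_J\sim\mathcal N(0,I_d)$. Let $\mathcal I$ be an initial block of steps with $\sum_{j\in\mathcal I}h_j\in[1/20,1/10]$. Define

$$[e_j(z)]_i=\frac\delta\Omega\sin(\Omega z_i)\qquad(j\in\mathcal I,\ i\le r), \tag{27}$$

and set all other errors to zero. Choose $\Omega$ so large that $\delta\sqrt r/\Omega\le\varepsilon$ and $\exp(-\Omega^2/2)\le\delta/1000$. The stated error bounds then hold.

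The first $r$ coordinates of the sampler are i.i.d. After multiplication by $\Omega$, each follows the phase recursion with $b\in[\delta/20,\delta/10]$, $\zeta=0$ and $\psi_0\sim\mathcal N(0,\Omega^2)$. By (25),

$$\mathbb E\cos(\Omega[z_J]_i)\le-b/3+2\exp(-\Omega^2/2)\le-\delta/70. \tag{28}$$

The corresponding expectation for $Z_J$ equals $\exp(-\Omega^2/2)\in[0,1/5]$. Now apply (26). $\square$

### D.3 Proof of Theorem 2

Here $M_j(z)=\gamma_j\tanh(\gamma_j\langle z,v_\star\rangle)\,v_\star$. Let $\mathcal I_1$ be an initial block of steps and $\mathcal I_2$ the block after it, each with $\sum h_j\in[1/20,1/10]$. The error is zero outside these blocks.

**Step 1: marking the sampler.** On $\mathcal I_1$, use the error (27) in coordinates $2,\dots,d$, with $\Omega=\delta\sqrt{d-1}/\varepsilon$. Then $|e_j|\le\varepsilon$ and $\|\nabla e_j\|\le\delta$. The lower bound on $\delta$ ensures that $\exp(-\Omega^2/2)\le\delta/1000$. Define

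$$S(z)=\frac1{(d-1)\delta}\sum_{i=2}^d\cos(\Omega z_i),\qquad\text{so that}\qquad|\nabla S|\le1/\varepsilon.$$

Coordinates $2,\dots,d$ of the sampler will not move after $\mathcal I_1$. For every later $j$, (28) gives $\mathbb ES(z_j)\le-1/70$, whereas $\mathbb ES(Z_j)\ge0$. By Hoeffding's inequality,

$$\mathbb P\big(S(z_j)>-\tfrac1{100}\big)+\mathbb P\big(S(Z_j)\le-\tfrac1{400}\big)\le2\exp(-c\delta^2d)\le(Td)^{-10}. \tag{29}$$

**Step 2: an error that responds to the mark.** Take a smooth $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le400$, equal to $1$ on $(-\infty,-1/100]$ and to $0$ on $[-1/200,\infty)$. On $\mathcal I_2$, set

$$e_j(z)=100\sqrt{\log T}\,\chi(S(z))\,v_\star .$$

Then $|e_j|\lesssim\sqrt{\log T}$ and $\|\nabla e_j\|\lesssim\sqrt{\log T}/\varepsilon$. Since $\varepsilon\ge\log^3T/T$, condition (5) holds.

If $\rho\le\varepsilon/400$ and $S(Z_j)>-1/400$, then $e_j$ and $\nabla e_j$ vanish on $\mathcal B(Z_j,\rho)$. By (29), each step in $\mathcal I_2$ therefore has mean squared score error at most $\varepsilon^2$, and mean squared local Jacobian error at most $1/d\le\delta^2$. Hence $\varepsilon_{\mathsf{sc}}\le\varepsilon$ and $\delta_\rho\le\delta$.

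**Step 3: loss of a mode.** With probability at least $1-2T^{-2}$, the first coordinate of $z_0$ exceeds $-2\sqrt{\log T}$ and $\chi(S(z_j))=1$ throughout $\mathcal I_2$. Work on this event.

On both blocks $\gamma_j\le1$, so $M_j$ moves the first coordinate by at most $1/5$ in total. The error adds at least $5\sqrt{\log T}$. The first coordinate thus exceeds $2\sqrt{\log T}$ after $\mathcal I_2$, and it can only increase afterwards.

Adding a standard Gaussian leaves it positive with probability at least $1-T^{-2}$. By symmetry, the first coordinate of the smoothed target is positive with probability $1/2$. Both claims follow. $\square$

### D.4 Proof of Theorem 4

Let $j_0$ be the first index with $\gamma_{j_0}\ge T^3$, and write $h_j'=h_j/(1+h_j)$. Take a block $\mathcal I$ starting at $j_0$ with $\sum_{j\in\mathcal I}h_j'\in[1/20,1/10]$. Such a block exists because $\gamma_J\ge T^6/2$, and on it $\gamma_j\le3T^3$.

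Let $\Omega\in[\gamma_J,2\gamma_J]$ be an integer multiple of $\pi$. Define

$$[e_j(z)]_i=\frac{\gamma_j\delta}{\Omega}\sin\Big(\frac{\Omega z_i}{\gamma_j}\Big)\qquad(j\in\mathcal I,\ i\le k),$$

and set all other errors to zero. Then $\|\nabla e_j\|\le\delta$ and $|e_j|\le6\sqrt k\,T^{-3}\le T^{-2}$.

The first $k$ coordinates of the sampler are i.i.d. Fix one of them, divide it by $\gamma_j$, and call the result $x_j$. It obeys

$$x_{j+1}=x_j+h_j'\big(m_j(x_j)-x_j\big)+\mathbf 1\{j\in\mathcal I\}\,h_j'\,\frac\delta\Omega\sin(\Omega x_j),$$

where $m_j(x)$ is the mean of $\mathcal N(x,\gamma_j^{-2})$ conditioned on $[-1,1]$. If $j\ge j_0$ and $|x|\le1-T^{-2}$, both endpoints are at least $T$ standard deviations away. In that case $|m_j(x)-x|\le\exp(-T)$.

Suppose first that $x_{j_0}$ has its forward law, namely that of a uniform variable on $[-1,1]$ plus independent $\mathcal N(0,\gamma_{j_0}^{-2})$ noise. Then $\Omega x_{j_0}$ is uniform modulo $2\pi$. Also, $|x_{j_0}|\le1-2T^{-2}$ with probability $1-O(T^{-2})$.

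On this event, induction shows that the later displacement is at most $1/\Omega+T\exp(-T)\le T^{-2}$. Hence $\Omega x_j$ follows the phase recursion with $b\in[\delta/20,\delta/10]$ and $\zeta\le\Omega T\exp(-T)$. By (25),

$$\mathbb E\cos(\Omega x_J)\le-\delta/60+O(T^{-2}).$$

The scores before step $j_0$ are exact. By (24), applied in dimension one, the actual law of $x_{j_0}$ is within $O(\log^3T/T)$ of its forward law in TV. Since $\delta\ge\log^4T/T$, the actual sampler satisfies $\mathbb E\cos(\Omega x_J)\le-\delta/70$.

Smoothing multiplies this expectation by $\exp(-\Omega^2/(2\gamma_J^2))\ge\exp(-2)$. The corresponding expectation for the smoothed target is zero. Apply (26) with $r=k$. $\square$

## Appendix E. Proofs of the technical lemmas

We drop the index $j$ when it is fixed.

**Proof of Lemma 1.** Since $\gamma\sigma_1\le1$, the support of $y$ can be partitioned into cells contained in unit balls around $y_a=\gamma x_a$. Let $\pi_a$ be the mass of cell $a$, and let $p^a$ be its contribution to the density $p$.

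Let $y'$ be a conditionally independent copy of $y$ given $Z$. The probability that $y$ and $y'$ lie in cells $a$ and $b$ is

$$\int\frac{p^ap^b}{p}\le\int\sqrt{p^ap^b}.$$

Put $D=(|y_a-y_b|-2)_+$. If $D>0$, there is an affine function $f$ with $|\nabla f|=1$, such that $f\le-D/2$ on cell $a$ and $f\ge D/2$ on cell $b$. Cauchy–Schwarz gives

$$\int\sqrt{p^ap^b}\le\Big(\int p^a\exp(Df/2)\int p^b\exp(-Df/2)\Big)^{1/2}\le\sqrt{\pi_a\pi_b}\,\exp(-D^2/8).$$

The final bound also holds when $D=0$. On these cells, $|y-y'|^2/16\le(D+4)^2/16\le D^2/8+2$. Summing over $a$ and $b$,

$$\mathbb E\exp(|y-y'|^2/16)\le8\Big(\sum_a\sqrt{\pi_a}\Big)^2\le8N.$$

Jensen's inequality in $y'$ proves the first claim. By Markov's inequality, (T1) fails with probability at most $8T^{-10}$.

For each $a$, the set $\{\ell^a>H\}$ has $p$-measure at most $\exp(-H)$. A union bound shows that (T2) fails with probability at most $T^{-10}$.

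For (T3), let $a$ be the cell containing $y$. By Cauchy–Schwarz,

$$\mathbb E[\exp(-\ell^a(Z)/2)\mid y]\le\Big(\int\frac{\varphi(z-y)^2}{\varphi(z-y_a)}\,dz\Big)^{1/2}\le2.$$

Thus $\mathbb P(\ell^a(Z)<-2H)\le2\exp(-H)$. Finally, $|M(Z)-y_a|\le|\xi|+1$ and $\mathbb P(|\xi|>4\sqrt H)\le8T^{-10}$. $\square$

**Proof of Lemma 2.** Let $\mathbb E_u$ denote posterior expectation given $Z=u$. Put $\xi=y-M(u)$ and $\omega=|\xi|/\sqrt H$.

For $|v|\le\rho$, the posterior at $u+v$ has density $\exp\langle v,\xi\rangle/\mathbb E_u\exp\langle v,\xi\rangle$ with respect to the posterior at $u$. The denominator is at least $1$, and $\rho\sqrt H\le4$. So this density is at most $\exp(4\omega)$.

If $u\in\mathcal T$, then (T1) gives

$$\mathbb E_u\exp(\omega^2/16)\le3,\qquad\mathbb P_u(\omega>8)\le\exp(-3H), \tag{30}$$

by Jensen's and Markov's inequalities. Hence $\mathbb E_z|\xi|^2\lesssim H$, which proves the first two claims. For the third, observe that

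$$0\preceq A(z)\preceq\exp(32)A(u)+\mathbb E_u\big[\xi\xi^\top\exp(4\omega)\mathbf 1\{\omega>8\}\big].$$

The last matrix has trace $O(1)$, by (30) and Cauchy–Schwarz.

The derivative of $A$ is the third central moment of the posterior. Integrating it along the segment from $u$ to $u+v$ gives, for *every* $u$,

$$\|A(u+v)-A(u)\|_*\le8|v|H^{3/2}\,\mathbb E_u[\omega^3\exp(4\omega)]. \tag{31}$$

With (30), this proves the fourth claim. By Lemma 1, (30) also holds after averaging over $u\sim p$. So (31) and Jensen's inequality give the mean-square claim.

The remaining claim follows from the identity

$$\ell^a(u+v)=\ell^a(u)-\langle v,M(u)-\gamma x_a\rangle-\log\mathbb E_u\exp\langle v,\xi\rangle.$$

Indeed, the logarithm lies in $[0,C]$, $|v|\le1$, and $|v|\,|M(z)-M(u)|\lesssim1$. $\square$

**Proof of Lemma 3.** Let $\xi'$ be a conditionally independent copy of $\xi$. Then

$$\mathbb E\|A\|_{\mathrm F}^2=\mathbb E\langle\xi,\xi'\rangle^2,\qquad\mathbb E\|\nabla A\|_{\mathrm F}^2=\mathbb E\langle\xi,\xi'\rangle^3.$$

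If both vectors have norm at most $8\sqrt H$, then $|\langle\xi,\xi'\rangle|\le64H$. By Lemma 1 and Cauchy–Schwarz, the complementary event contributes $O(H^3\exp(-3H/2))=O(1)$ to the third moment. This proves the second claim.

For the first claim, let $\mathsf{mmse}(s)$ be the minimum mean squared error for estimating $X_0$ from $\sqrt s\,X_0+W$. Put $\kappa_j=(1+h_j)^2-1\asymp h_j$. Observing $Z_{j+1}$ is statistically equivalent to observing $Z_j$ together with $\sqrt{\kappa_j}\,y+W'$. Given $Z_j$, use the best linear estimator based on the second observation. This shows that

$$\gamma_j^2\big(\mathsf{mmse}(\gamma_j^2)-\mathsf{mmse}(\gamma_{j+1}^2)\big)\ge\kappa_j\,\mathbb E\operatorname{tr}\big(A_j^2(I+\kappa_jA_j)^{-1}\big)\gtrsim h_j\,\mathbb E\big[\mathbf 1_{\mathcal T_j}\|A_j\|_{\mathrm F}^2\big],$$

because $\kappa_j\|A_j\|\lesssim\bar hH\le1$ on $\mathcal T_j$.

The function $\mathsf{mmse}$ is nonincreasing. Summation by parts and the I-MMSE identity (Guo et al., 2005) therefore bound the sum of the left-hand sides by

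$$\int_0^{\gamma_J^2}\mathsf{mmse}(s)\,ds=2I(X_0;Z_J)\le2\log N+1.$$

The last inequality follows by conditioning on the cell of $X_0$. Finally, Lemma 1 gives $\mathbb E[\mathbf 1_{\mathcal T_j^c}\|A_j\|_{\mathrm F}^2]\lesssim H^2T^{-5}\le1$, and $\sum_jh_j\le L\lesssim H$. $\square$

**Proof of Lemma 4.** The relative entropy of the posterior with respect to the prior equals $\log(\varphi(g)/p(z))-\operatorname{tr}A/2$. It is nonnegative, which proves the first claim.

For the second, put $f=v-h\xi$. Then

$$\frac{p_{j+1}(z+hM(z)+v)}{p_j(z)}=\mathbb E_z\exp\big(-\langle g-\xi,f\rangle-|f|^2/2\big).$$

Apply Jensen's inequality, using $\mathbb E_z\xi=0$ and $\mathbb E_z|\xi|^2=\operatorname{tr}A$. $\square$

**Proof of Lemma 5.** Condition on $y$, and write $\mathsf D(V)=\langle W,V(Z)\rangle-\operatorname{tr}\nabla V(Z)$. The Gaussian divergence identity (Nualart, 2006, Proposition 1.3.1) states that, whenever $V$ and $\nabla V$ are square integrable,

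$$\mathbb E\,\mathsf D(V)^2=\mathbb E|V|^2+\mathbb E\operatorname{tr}(\nabla V\nabla V)\le\mathbb E|V|^2+\mathbb E\|\nabla V\|_{\mathrm F}^2. \tag{32}$$

This remains true after averaging over $y$. Part (a) follows from $\mathbb E[W\mid Z]=g(Z)$ and Jensen's inequality.

For part (b), let $A^{(i)}$ be the $i$th column of $A$. The product rule gives

$$\operatorname{tr}(A\nabla V)=\sum_iV_i\,\mathsf D(A^{(i)})-\mathsf D(AV).$$

By Cauchy–Schwarz and (32), the first term has mean square at most $R^2(\mathbb E\|A\|_{\mathrm F}^2+\mathbb E\|\nabla A\|_{\mathrm F}^2)$. For the second term, apply (32) together with

$$|AV|\le R\|A\|_{\mathrm F},\qquad\|\nabla(AV)\|_{\mathrm F}\le R\|\nabla A\|_{\mathrm F}+\Lambda\|A\|_{\mathrm F}.$$

Lemma 3 completes the proof. $\square$
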